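# A SHORT PROOF OF THE REGRET BOUND FOR SWITCHING CONSTANT REBALANCED PORTFOLIOS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the theorem of Kozat and Singer on sequential investment against the best piecewise constant rebalanced portfolio. The wealth of a constant portfolio is a polynomial in its weights, and we assign an explicit price to each monomial. One elementary inequality shows that carrying a monomial into the next trading day costs less than its current price. The surplus pays for the switches. No static universal portfolio theorem, Dirichlet integral, Stirling estimate or mixture over transition paths is used. The proof gives both bounds of the theorem with $\epsilon=0$ and explicit constants. For $m$ stocks, it also lowers the stated cost of day $n$ from $O(n^{m+1})$ to $O(n^m)$ operations.

**Index Terms**— Universal portfolios, switching regret, individual sequences

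## 1. INTRODUCTION

This paper concerns sequential investment in $m\ge2$ stocks. On day $t$ an investor picks a portfolio $\boldsymbol b[t]$ in the simplex $\Delta=\{\boldsymbol b\in\mathbb R_+^m:\sum_jb_j=1\}$, using only the past. The market then reveals a price relative vector $\boldsymbol x[t]\in\mathbb R_+^m$, which may have zero entries. One unit of initial wealth becomes $W_n=\prod_{t=1}^n\boldsymbol b^T[t]\boldsymbol x[t]$ after $n$ days.

A competitor with $k$ switches, $0\le k<n$, sees all $n$ days beforehand. It chooses times $0=s_0<s_1<\dots<s_{k+1}=n$ and portfolios $\boldsymbol b_1,\dots,\boldsymbol b_{k+1}\in\Delta$, and earns

$$W^*=\prod_{i=1}^{k+1}\ \prod_{t=s_{i-1}+1}^{s_i}\boldsymbol b_i^T\boldsymbol x[t].$$

The regret $R_k[n]$ is the least factor such that $W^*\le R_k[n]\,W_n$ for every market and every such competitor. Throughout, $d=(m-1)/2$.

Kozat and Singer [1, Theorem 1] (see also [2]) give an algorithm that knows neither $n$ nor $k$, takes $O(n^{m+1})$ operations per day, and satisfies, for $\epsilon>0$,

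$$\ln R_k[n]\le(k+1)d\ln n+2(k+\epsilon)\ln n+O(k+1),\tag{1}$$

$$\ln R_k[n]\le(k+1)d\ln n+2\big(k+(k+1)\epsilon\big)\ln(n/k)+O(k+1).\tag{2}$$

Here their per-day bounds are written as totals, and (2) is for $k\ge1$.

The proofs of such bounds known to us have two layers. The first is the static theorem of Cover and Ordentlich [3], which supplies the sharp coefficient $d$. It is proved by reducing to markets of unit vectors, evaluating a Dirichlet integral, and bounding a ratio of Gamma functions over all count vectors; see [4] for a modern account. The second layer combines restarted copies of the static algorithm. In [1] this is done with Willems' transition diagram [5] and the weights of Shamir and Merhav [6]. Fixed share and its relatives [7, 8, 9] shorten the second layer but still need the first. Recently, Zhang, Wang, Zhao and Jamieson [10] applied fixed share to the uniform prior and obtained log regret $O(m(k+1)\ln(mn))$, without the sharp coefficient. Liu, Prinster and Orabona [11] obtain that coefficient for a single unknown starting time by quoting [3].

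We replace both layers by one inequality, (6) below, and a balanced budget. The ingredients have precedents. Weighting a monomial by its maximum over the simplex is Shtarkov's idea [12]. Ordentlich and Cover [13] applied it to portfolios with a known horizon, and Garivaltis [14] developed it as superhedging. The sum in (6) is the normalizer of the last-step minimax predictor, which Takimoto and Warmuth [15] analyzed for two symbols. Indexing wealth by the last restart goes back to [5], and our sequence $g_L$ plays the role of the tail of a run-length distribution in [9]. The contribution here is to use (6) as a solvency condition, so that the same step constructs the portfolio, gives the coefficient $d$, and finances the switches.

Section 2 states the bounds. Section 3 proves them and describes the algorithm.

## 2. UPPER BOUNDS

Our main result is the following form of the theorem of [1]. We read $k\ln(n/k)$ as $0$ when $k=0$, and count operations on real numbers with $m$ fixed.

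**Theorem 1:** *There is a sequential algorithm, depending only on $m$ and using $O(t^m)$ operations on day $t$, such that for all $0\le k<n$,*

$$\ln R_k[n]\le(k+1)\,d\,\ln\frac n{k+1}+2k\ln\frac nk+(k+1)\ln(4m).\tag{3}$$

Thus one algorithm satisfies (1) and (2) for every $\epsilon\ge0$, with a remainder independent of $\epsilon$.

The path weights quoted in the proof in [1] give more than is stated there, since they allow the factors $2$ in (1) and (2) to be removed. Our argument gives this refinement by changing one numerical sequence.

**Theorem 2:** *There is a sequential algorithm, depending only on $m$ and of the same complexity, such that for every $\epsilon>0$ and all $0\le k<n$,*

$$\ln R_k[n]\le(k+1)d\ln n+(k+\epsilon)\ln n+O(k+1),\tag{4}$$

*and, if $k\ge1$,*

$$\ln R_k[n]\le(k+1)d\ln n+\big(k+(k+1)\epsilon\big)\ln(n/k)+O(k+1).\tag{5}$$

*The implied constants depend only on $m$ and $\epsilon$.*

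The introduction and conclusion of [1] quote (4) with the $\epsilon$ omitted. A remark at the end of Section 3 shows that no algorithm ignorant of $n$ achieves that version. The proof of Theorem 1 uses neither Theorem 2 nor the remark.

## 3. PROOF AND IMPLEMENTATION

**Proof of Theorem 1:**

*The inequality.* For a monomial $\boldsymbol y^{\boldsymbol a}=y_1^{a_1}\cdots y_m^{a_m}$ of degree $L\ge1$, the weighted AM–GM inequality gives

$$M(\boldsymbol a):=\max_{\boldsymbol b\in\Delta}\boldsymbol b^{\boldsymbol a}=L^{-L}\prod_ja_j^{a_j}\qquad(0^0=1).$$

With $\boldsymbol e_j$ the $j$th unit vector, we claim that

$$\sum_{j=1}^m\frac{M(\boldsymbol a+\boldsymbol e_j)}{(L+1)^d}\le\frac{M(\boldsymbol a)}{L^d}.\tag{6}$$

Put $I(p)=(p+1)^{p+1}/(e\,p^p)=\exp\int_p^{p+1}\ln u\,\mathrm du$. The logarithm lies above its chord and below its tangent at the midpoint, so $\sqrt{p(p+1)}\le I(p)\le p+\frac12$ for $p\ge0$. Hence

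$$\sum_j\frac{M(\boldsymbol a+\boldsymbol e_j)}{M(\boldsymbol a)}=\sum_j\frac{I(a_j)}{I(L)}\le\frac{L+m/2}{\sqrt{L(L+1)}}=\frac{1+m/(2L)}{(1+1/L)^{1/2}}\le\Big(1+\frac1L\Big)^d.$$

The last step is Bernoulli's inequality with exponent $m/2\ge1$. This proves (6).

*The prices.* Fix a sequence $1=g_1>g_2>\dots>0$. On polynomials without constant term, define a linear *price* $\Lambda$ and a linear *surplus* $S$ by

$$\Lambda(\boldsymbol y^{\boldsymbol a})=\frac{g_L\,M(\boldsymbol a)}{mL^d},\qquad S(f)=\Lambda(f)-\Lambda(\sigma f),\qquad\text{where }\sigma=y_1+\dots+y_m.$$

Note that $\Lambda(\sigma)=1$. If $f$ is homogeneous of degree $L\ge1$ with nonnegative coefficients, then for every $\boldsymbol b\in\Delta$,

$$\Lambda(f)\ge\frac{g_L}{mL^d}\,f(\boldsymbol b),\qquad S(f)\ge\frac{g_L-g_{L+1}}{mL^d}\,f(\boldsymbol b).\tag{7}$$

By linearity it suffices to check this for $f=\boldsymbol y^{\boldsymbol a}$. In that case $M(\boldsymbol a)\ge f(\boldsymbol b)$, and (6) says that $\Lambda(\sigma f)\le g_{L+1}M(\boldsymbol a)/(mL^d)$.

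*The budget.* Let $f_{s,t}(\boldsymbol y)=\prod_{\tau=s+1}^t\boldsymbol y^T\boldsymbol x[\tau]$, with $f_{t,t}=1$. This polynomial is homogeneous of degree $t-s$ and has nonnegative coefficients. Set $W_0=r_0=1$ and, for $t\ge1$,

$$W_t=\sum_{s=0}^{t-1}r_s\,\Lambda(f_{s,t}),\qquad r_t=\sum_{s=0}^{t-1}r_s\,S(f_{s,t}).\tag{8}$$

By (7) and induction, all terms are nonnegative. One may think of $r_t$ as the surplus left after day $t$, which opens a new account.

On day $t+1$, invest the amount $v_j=\sum_{s=0}^tr_s\Lambda(y_jf_{s,t})\ge0$ in stock $j$. This amount depends only on the first $t$ days. The total outlay and the proceeds are

$$\sum_jv_j=r_t+\sum_{s=0}^{t-1}r_s\Lambda(\sigma f_{s,t})=W_t,\qquad\sum_jv_jx_j[t+1]=\sum_{s=0}^tr_s\Lambda(f_{s,t+1})=W_{t+1}.$$

So $W_t$ is exactly the wealth of the sequential portfolio $b_j[t+1]=v_j/W_t$. If $W_t=0$, any portfolio may be used.

*The bound.* Fix a competitor and let $L_i=s_i-s_{i-1}$. Keeping one term of each sum in (8) gives

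$$r_{s_i}\ge r_{s_{i-1}}S(f_{s_{i-1},s_i})\quad(1\le i\le k),\qquad W_n\ge r_{s_k}\Lambda(f_{s_k,n}).$$

Chain these inequalities and apply (7) with $\boldsymbol b=\boldsymbol b_i$ on segment $i$. Since $W^*=\prod_if_{s_{i-1},s_i}(\boldsymbol b_i)$, we obtain

$$W^*\le W_n\cdot\frac{mL_{k+1}^d}{g_{L_{k+1}}}\prod_{i=1}^k\frac{mL_i^d}{g_{L_i}-g_{L_i+1}}.\tag{9}$$

Now take $g_L=\frac12+\frac1{2L}$, so that $g_L\ge\frac12$ and $g_L-g_{L+1}\ge1/(4L^2)$. By AM–GM, the factor multiplying $W_n$ in (9) is at most

$$(4m)^{k+1}\prod_{i=1}^{k+1}L_i^d\prod_{i=1}^kL_i^2\le(4m)^{k+1}\Big(\frac n{k+1}\Big)^{(k+1)d}\Big(\frac nk\Big)^{2k}.$$

This is (3).

*Implementation.* As in [11], all restarts can be stored in one polynomial, here $F_t=\sum_{s=0}^tr_sf_{s,t}$. Starting from $F_0=1$, the whole algorithm on day $t$ is

$$b_j[t]=\frac{\Lambda(y_jF_{t-1})}{\Lambda(\sigma F_{t-1})},\qquad G=(\boldsymbol y^T\boldsymbol x[t])\,F_{t-1},\qquad F_t=G+S(G).$$

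The polynomial $F_t$ has at most $\binom{t+m}m=O(t^m)$ coefficients. With running tables of $p^p$ and $g_p/p^d$ for $p\le t+1$, the work per coefficient depends only on $m$. ■

**Proof of Theorem 2:** Use the same algorithm with $g_L=(\ln eL)^{-d}$. Logarithmic tails of this kind are standard; see, e.g., [9, 11]. Put $h(u)=u\ln(eu)$ for $u\ge1$. The mean value theorem gives $g_L-g_{L+1}\ge d\,(L+1)^{-1}\big(\ln e(L+1)\big)^{-d-1}$. Since $h(L+1)\le4h(L)$, it follows that

$$\frac{L^d}{g_L}=h(L)^d,\qquad\frac{L^d}{g_L-g_{L+1}}\le\frac{(4h(L))^{d+1}}d.$$

The function $\ln h$ is increasing and concave, so (9) yields

$$\ln R_k[n]\le d\ln h(n)+(d+1)\,k\ln h(n/k)+O(k+1),\tag{10}$$

where the middle term is absent if $k=0$.

Let $\eta=\epsilon/(2d+1)$, and recall that $\ln z\le\eta z+\ln(1/\eta)$ for $z>0$. Taking $z=\ln(eu)$ gives

$$\ln h(u)\le(1+\eta)\ln u+O(1).\tag{11}$$

To obtain (5), apply (11) to both terms of (10) and use $\eta d\ln n\le\eta d\,(\ln(n/k)+k)$.

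To obtain (4), apply (11) to the first term only. For the second term take $z=\ln(en)/k$. Then $h(n/k)\le nz$, and so $k\ln h(n/k)\le(k+\eta)\ln n+O(k)$. ■

**Remark (the $\epsilon$ in (4) is necessary).** For $m=2$ and $k=1$, omitting $\epsilon$ would give $R_1[n]\le Cn^2$ for all $n\ge2$. Suppose that some algorithm achieves this. Restrict to markets with $\boldsymbol x[t]\in\{\boldsymbol e_1,\boldsymbol e_2\}$, read as the up and down steps of a walk. The algorithm's wealth is then the probability of the walk under the law whose conditional step probabilities are $\boldsymbol b[t]$.

For integers $q\ge1$ and $0\le i,j\le q/6$, let $E_{q,i,j}$ be the set of walks that climb from $0$ to $q$ in $q+2i$ steps, return to $0$ in $q+2j$ steps, and otherwise lie strictly between $0$ and $q$. Put $\ell=q+2i\le4q/3$. Bertrand's ballot theorem says that a fraction $q/\ell\ge3/4$ of the $\binom\ell i$ orderings of the climb stay positive after the start. By time reversal, the same fraction stay below $q$ before the end. So at least half do both.

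On each such climb, the best constant portfolio earns $M(\ell-i,i)$, and $\binom\ell iM(\ell-i,i)\ge(2\ell)^{-1/2}$ by [16, Lemma 17.5.1] (trivially if $i=0$). The descent is symmetric. The best one-switch wealths therefore sum to at least $3/(32q)$ over $E_{q,i,j}$. These walks have length at most $8q/3$, so $E_{q,i,j}$ has probability at least $c/q^3$ for a constant $c>0$.

Each of these walks ends at its first return to $0$ and determines $(q,i,j)$, so the events are disjoint. Their probabilities sum to at least $\sum_q(q/6)^2c/q^3=\infty$, a contradiction.

## 4. CONCLUSION

The switching theorem of Kozat and Singer follows from the one-step inequality (6). Discounting the maximum of a degree-$L$ monomial by $L^{(m-1)/2}$ makes it affordable from one day to the next, which accounts for the cost of learning each portfolio. The further discount $g_L$ releases the money for restarts, which accounts for the cost of the switches. The resulting algorithm stores one polynomial and needs no knowledge of $n$, $k$ or $\epsilon$.
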